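\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Random banded twisted Toeplitz matrices]{Banded twisted Toeplitz matrices with\\ structured noise or random sampling points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{twisted Toeplitz matrices, limiting eigenvalue distribution, random perturbations, transfer matrices, anti-concentration}
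\subjclass[2020]{Primary 15B52; Secondary 15B05, 47B35, 60B20}

\begin{abstract}
Consider twisted Toeplitz matrices of fixed bandwidth with continuous complex coefficients, and let $\mu$ be the average of the limiting eigenvalue distributions of the frozen Toeplitz matrices. We add i.i.d.\ noise of size $\sigma_n\to0$ to all entries in the band. The noise may have any non-degenerate law with a finite logarithmic moment. We prove that the eigenvalue distributions converge in probability to $\mu$ for every symbol if and only if $\log(1/\sigma_n)=o(n)$. We also prove convergence in probability to $\mu$, without noise, when the coefficients are sampled at uniform order statistics. This settles two conjectures of Giandinoto and Shapiro, the first in a corrected form, and repairs and extends their theorems on tridiagonal matrices.
\end{abstract}

\maketitle

\section{Introduction}

Fix integers $p,q\ge1$. By a \emph{symbol} we mean a function
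\begin{equation}\label{eq:symbol}
a(x,z)=\sum_{k=-q}^{p}a_k(x)z^k,\qquad a_k:[0,1]\to\C\ \text{ continuous}.
\end{equation}
Any of the coefficients may vanish anywhere, and $a_k=0$ for all other $k$. Given \emph{sampling points} $0\le x_1\le\dots\le x_n\le1$, form the matrix
\begin{equation}\label{eq:matrix}
\bigl(a_{i-j}(x_{\min(i,j)})\bigr)_{i,j=1}^n .
\end{equation}
For $x_i=i/n$ this is the \emph{twisted Toeplitz matrix} $T_n(a)$. If the $x_i$ are the order statistics of $n$ independent uniform points of $[0,1]$, we denote it by $\mathcal T_n(a)$. A \emph{structured perturbation} of $T_n(a)$ is a matrix
\[
R_n(a)=T_n(a)+\sigma_nX_n,
\]
where the entries $(X_n)_{ij}$ with $-q\le i-j\le p$ are independent copies of a complex random variable $\xi$, and the other entries are zero.

Freezing $x$ gives ordinary Toeplitz matrices with symbol $a(x,\cdot)$. By Schmidt--Spitzer \cite{SS} and Hirschman \cite{Hir}, their normalized eigenvalue-counting measures converge to a probability measure $\nu_x$. For $p=q=1$ it is the arcsine law on the segment with endpoints $a_0(x)\pm2\sqrt{a_1(x)a_{-1}(x)}$. We put
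\[
\mu=\int_0^1\nu_x\,dx .
\]

For Hermitian $T_n(a)$, the fact that $\mu$ is the limiting eigenvalue distribution goes back to Kac, Murdock and Szeg\H{o} \cite{KMS}; see \cite{BLM} for a survey. Non-normal matrices behave differently, as the solvable cases in \cite{BS1,BS2} show. Shapiro \cite{Sh} recently proved, for piecewise analytic coefficients sampled at midpoints, that the logarithmic potential of any subsequential limit is at most that of $\mu$, with equality off the support of $\mu$. For a class of discrete Schr\"odinger operators he also proved that the limit lives on curves, although $\mu$ is two-dimensional. At the other extreme, noise in all $n^2$ entries leads, under suitable hypotheses, to the push-forward of Lebesgue measure by the symbol \cite{BPZ1,BPZ2,SV,Noel}.

The models $R_n(a)$ and $\mathcal T_n(a)$ were studied by Giandinoto and Shapiro \cite{GS}, whose paper is the closest to ours. For $p=q=1$ they state that both have limit $\mu$, assuming that $\xi$ is centred with finite variance and that $\sigma_n\to0$ \cite[Theorems 1.1 and 1.2]{GS}. They conjecture the same for all $p,q$ \cite[Conjectures 4.1 and 4.2]{GS}. Our first result covers every fixed bandwidth and determines exactly which sequences $\sigma_n\to0$ work.

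\begin{theorem}\label{thm:noise}
Let $p,q\ge1$. Suppose that $\xi$ is not almost surely constant, that $\E\log^+|\xi|<\infty$, and that $0<\sigma_n\to0$. Let $\mu_n$ be the normalized eigenvalue-counting measure of $R_n(a)$.
\begin{enumerate}
\item[(i)] If $\log(1/\sigma_n)=o(n)$, then $\mu_n\to\mu$ weakly in probability for every symbol \eqref{eq:symbol}.
\item[(ii)] Otherwise this convergence fails for the symbol
\begin{equation}\label{eq:spin}
a(x,z)=\sqrt{x(1-x)}\,(z+z^{-1})+\mathrm i(2x-1).
\end{equation}
\end{enumerate}
\end{theorem}

Discrete laws, such as the Bernoulli law, are allowed. Our second result is Conjecture 4.2 of \cite{GS}, with convergence understood in probability.

\begin{theorem}\label{thm:sampling}
Let $p,q\ge1$. For every symbol \eqref{eq:symbol}, the normalized eigenvalue-counting measure of $\mathcal T_n(a)$ converges to $\mu$ weakly in probability.
\end{theorem}

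\begin{remark}
Both theorems need a new argument even for $p=q=1$. The proofs in \cite{GS} treat the logarithmic potential only outside a set $\Sigma$, which is asserted to have area zero. But $\Sigma$ contains the frozen segments, and these can fill a planar region; for \eqref{eq:spin} they fill the unit disc. Part (ii) shows that Theorem 1.1 and Conjecture 4.1 of \cite{GS} are false without a lower bound on $\sigma_n$. Our main task is to bound the characteristic polynomial from below \emph{inside} the support of $\mu$.
\end{remark}

Section \ref{sec:prel} reduces convergence to an inequality that allows one to cut a determinant in two. Sections \ref{sec:noise} and \ref{sec:sampling} prove this inequality in the two models, by different methods. Section \ref{sec:sharp} treats the example \eqref{eq:spin}.

\section{Preliminary results}\label{sec:prel}

As in \cite{GS}, we compare blocks of the matrix with frozen Toeplitz matrices by means of invariant cones. For a given $\lambda\in\C$, this comparison breaks down at positions $x$ where $\lambda$ meets the support of $\nu_x$. We shall cut the matrix into a bounded number of blocks, so that in each block this happens only for a small set of $\lambda$. On that set it is enough to know that characteristic polynomials are monic. Lemmas \ref{lem:dom}--\ref{lem:upper} are versions of arguments in \cite[\S2]{GS} and \cite[\S2]{Sh}; we prove them in the form we need.

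\subsection{Frozen symbols and transfer matrices}
Let $\Lambda_x$ be the set of $\lambda$ for which there is no circle $|z|=\rho$ on which $a(x,z)-\lambda$ is zero-free and has winding number $0$. We use two classical facts, both of which can be found in \cite{BG}.
\begin{itemize}
\item (Schmidt--Spitzer, Hirschman.) The set $\Lambda_x$ is a finite union of analytic arcs and points. The eigenvalues of the Toeplitz matrices $T_n(a(x,\cdot))$ accumulate only on $\Lambda_x$, and their distributions converge to $\nu_x$.
\item (Szeg\H{o}.) If $\lambda\notin\Lambda_x$, let $\Theta(x,\lambda)$ be the exponential of the mean of $\log(a(x,z)-\lambda)$ over such a circle. Then $\Theta^{-n}\det(T_n(a(x,\cdot))-\lambda)$ has a finite non-zero limit.
\end{itemize}
Thus $\gamma(x,\lambda):=\int\log|\lambda-\zeta|\,d\nu_x(\zeta)$ equals $\log|\Theta(x,\lambda)|$ for $\lambda\notin\Lambda_x$. The set $\{(x,\lambda):\lambda\in\Lambda_x\}$ is compact, and $\Theta,\gamma$ are continuous off it. For a closed interval $I\subset[0,1]$ put
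\[
\Xi(I)=\bigcup_{x\in I}\Lambda_x,\qquad \Gamma_I(\lambda)=\int_I\gamma(x,\lambda)\,dx .
\]

Let $d=p+q$, let $e_0,\dots,e_{d-1}$ be the standard basis of $\C^d$, and put $\be=e_0\wedge\dots\wedge e_{p-1}$. We give $\bigwedge^p\C^d$ its standard norm and its standard bilinear form $\langle\cdot,\cdot\rangle$. For $r=\sum_{j=0}^dr_je_j\in\C^{d+1}$ define an operator $M[r]$ on $\bigwedge^p\C^d$ as follows: write $v\wedge r=e_0\wedge v'+v''$, where $v',v''$ do not involve $e_0$, and obtain $M[r]v$ from $v'$ by the shift $e_j\mapsto e_{j-1}$. The map $r\mapsto M[r]$ is linear.

Let $R$ be any matrix supported in our band. Put $M_i=M[r^{(i)}]$, where $r^{(i)}_j=(R-\lambda)_{i,i-p+j}$. Entries that fall outside the matrix may be assigned arbitrarily. The principal minor of $R-\lambda$ on the indices $s<i\le t$ equals
\begin{equation}\label{eq:det}
\langle\be,M_t\cdots M_{s+1}\be\rangle .
\end{equation}
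Indeed, after undoing the shifts, \eqref{eq:det} is the coefficient of $e_0\wedge\dots\wedge e_{p+t-s-1}$ in the exterior product of $\be$ with the rows $s+1,\dots,t$, column $s+1$ being labelled $e_p$. We fill a missing position $(i,i-k)$ with $a_k(x_i)$, plus an independent copy of $\sigma_n\xi$ in the model $R_n(a)$. We write $M(x,\lambda)$ for the operator attached to a row of the frozen matrix.

\begin{lemma}\label{lem:dom}
If $\lambda\notin\Lambda_x$, then $\Theta(x,\lambda)$ is a simple eigenvalue of $M(x,\lambda)$, and all other eigenvalues have smaller modulus. Its spectral projection $\Pi$ satisfies $\langle\be,\Pi\be\rangle\ne0$.
\end{lemma}

\begin{proof}
Take $\rho$ as above and $\theta<1$ such that $a(x,z)-\lambda\neq0$ for $\theta\rho\le|z|\le\rho$. Suppose that $r_0=a_p(x)\ne0$. Subtracting multiples of $r$ from the factors of $v$ shows that $M[r]=(-1)^pr_0\bigwedge^pC$, where $C$ is a companion matrix of $z^q(a(x,z)-\lambda)$. Exactly $p$ roots of this polynomial lie outside the circle, and $(-1)^pr_0$ times their product is $\Theta$. All other eigenvalues of $M[r]$ have modulus at most $\theta|\Theta|$. The case $a_p(x)=0$ follows by perturbing $a_p(x)$, since $\rho,\theta$ can be kept fixed. Finally, $\langle\be,\Pi\be\rangle$ is the limit in Szeg\H{o}'s theorem, by \eqref{eq:det}.
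\end{proof}

\begin{lemma}\label{lem:cone}
Let $I$ be a closed interval and $K\subset\C\setminus\Xi(I)$ a compact set. There are constants $c,m_0>0$, $\theta\in(0,1)$, and cones $\cC_x,\cC_x^*$ depending on $(x,\lambda)\in I\times K$, such that
\begin{equation}\label{eq:trans}
|\langle w,v\rangle|\ge c\|w\|\|v\|\qquad(v\in\cC_x,\ w\in\cC^*_x\cup\{\be\}),
\end{equation}
and such that for every $\eps>0$ the following holds with some $\eta>0$. Let $\lambda\in K$ and $y_0,\dots,y_m\in I$, with $|y_i-y_{i-1}|\le\eta$. Let $P=P_m\cdots P_1$, where $\|P_i-M(y_i,\lambda)\|\le\eta$, and put $W=\prod_{i=1}^m|\Theta(y_i,\lambda)|$. Then:
\begin{enumerate}
\item[(a)] if $v\in\cC_{y_0}$, then $Pv\in\cC_{y_m}$ and $\|Pv\|\ge ce^{-\eps m}W\|v\|$;
\item[(b)] if $Pv\notin\cC_{y_m}$, then $\|Pv\|\le c^{-1}\theta^mW\|v\|$;
\item[(c)] if $m\ge m_0$, then $|\langle\be,P\be\rangle|\ge ce^{-\eps m}W$.
\end{enumerate}
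Parts \textup{(a)} and \textup{(b)} also hold for $P^{\mathsf T}$ and $\cC^*$, with $y_0$ and $y_m$ interchanged.
\end{lemma}

\begin{proof}
Choose $\theta_0<1$ larger than the spectral radius of $M(1-\Pi)/\Theta$ throughout $I\times K$. For a large constant $C$ put
\[
\alpha_x(v)=\|\Pi v\|,\qquad \beta_x(v)=C\sum_{k\ge0}\frac{\|M^k(1-\Pi)v\|}{|\theta_0\Theta|^k},\qquad \cC_x=\{\beta_x\le\alpha_x\}.
\]
Define $\cC_x^*$ in the same way from $M^{\mathsf T}$. The series converges uniformly. Since $\Pi$ is a projection of rank one with $\langle\be,\Pi\be\rangle\neq0$, compactness gives \eqref{eq:trans} when $C$ is large.

The norms $|v|_x=\max(\alpha_x(v),\beta_x(v))$ are uniformly equivalent to $\|v\|$. Put $\theta=(1+\theta_0)/2$ and $\delta=\min(1-\theta,1-e^{-\eps})$. For small $\eta$, uniform continuity shows that $v'=P_iv/\Theta(y_i,\lambda)$ satisfies
\[
\alpha_{y_i}(v')\ge\alpha_{y_{i-1}}(v)-\delta|v|_{y_{i-1}},\qquad \beta_{y_i}(v')\le\theta|v|_{y_{i-1}} .
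\]
Iteration gives (a). In case (b) no intermediate vector lies in its cone, so the second inequality bounds the norm at every step. The transposed statements are proved in the same way.

Since $\Pi\be\ne0$, there is $m_0$ with $2\beta_x(M^{m_0}\be)\le\alpha_x(M^{m_0}\be)$ on $I\times K$. For small $\eta$ the vector $P_{m_0}\cdots P_1\be$ therefore lies in $\cC_{y_{m_0}}$, and its norm is bounded below. Now (c) follows from (a) and \eqref{eq:trans}, after decreasing $c$.
\end{proof}

\subsection{Reduction to a cutting inequality}
Fix an arbitrary closed disc $\D$, and let $\lambda$ be uniform in $\D$ and independent of the matrix. We write $\bP,\bE$ for the joint law, and $\prob,\E$ when $\lambda$ is fixed.

\begin{lemma}\label{lem:upper}
For $\mathcal T_n(a)$, and for $R_n(a)$ under the hypotheses of Theorem \ref{thm:noise}, we have for every $t\in(0,1]$
\[
\bE\bigl(n^{-1}\log\|M_{\lfloor nt\rfloor}\cdots M_1\|-\Gamma_{[0,t]}\bigr)_+\longrightarrow0 .
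\]
\end{lemma}

\begin{proof}
The functions $g_k=k^{-1}\log(\|M(x,\lambda)^k\|+e^{-k^2})$ are continuous and uniformly bounded above on $[0,1]\times\D$. By Lemma \ref{lem:dom} they converge almost everywhere to the integrable function $\gamma$. Hence $(g_k-\gamma)_+\to0$ in $L^1$.

In both models $\|M_i-M(i/n,\lambda)\|\to0$ in probability, uniformly in $i$, and the variables $\log^+\|M_i\|$ are uniformly integrable. So for fixed $k$,
\[
\max_i\bE\bigl(\log\|M_{i+k}\cdots M_{i+1}\|-kg_k(i/n,\lambda)\bigr)_+\to0 .
\]
Split the product into groups of $k$ factors and a remainder of fewer than $k$. Let $n\to\infty$, and then $k\to\infty$.
\end{proof}

For $I=[s,t]$ let $N_I$ be the number of sampling points in $(s,t]$, and let $D_I$ be the corresponding principal minor of the matrix minus $\lambda$. Put
\[
Y_I=\bigl(\Gamma_I-n^{-1}\log|D_I|\bigr)_+,\qquad\Delta(I)=\limsup_{n\to\infty}\bE Y_I,\qquad\omega(I)=\bP(\lambda\in\Xi(I)).
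\]
\emph{To prove convergence to $\mu$ it suffices to show that $\Delta[0,1]=0$ for every $\D$.} Indeed, Lemma \ref{lem:upper} then gives $n^{-1}\log|D_{[0,1]}|\to\Gamma_{[0,1]}$ in $L^1(\bP)$. These are the logarithmic potentials of the eigenvalue distribution and of $\mu$. Pairing them with the Laplacian of a test function gives weak convergence in probability.

The negative part of $\log|\lambda-\zeta|$ is bounded in $L^2(\D)$ uniformly in $\zeta\in\C$, and $\gamma(x,\cdot)$ is bounded in $L^2(\D)$ uniformly in $x$. Since $\pm D_I$ is a monic polynomial of degree $N_I$, Minkowski's inequality gives
\begin{equation}\label{eq:L2}
\|Y_I\|_{L^2(\bP)}\le C\bigl(|I|+n^{-1}\|N_I\|_{L^2}\bigr),
\end{equation}
where $C$ depends only on $a$ and $\D$. We use \eqref{eq:L2} and the Cauchy--Schwarz inequality to discard events of small probability.

The next lemma applies to both models. It also applies to the \emph{Poisson model}, in which the sampling points in \eqref{eq:matrix} form a Poisson process of intensity $n$ on $[0,1]$.

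\begin{lemma}\label{lem:glue}
Assume the following two properties.
\begin{enumerate}
\item[(F)] For every closed interval $I$ and compact $K\subset\D\setminus\Xi(I)$, we have $\bE[1_K(\lambda)Y_I]\to0$.
\item[(G)] If $J\subset(s,t)$ is an open interval on which $x\mapsto\Lambda_x$ is not constant, and $\eps>0$, then there are $t',s'\in J$ with
$\Delta[s,t]\le\Delta[s,t']+\Delta[s',t]+\eps$.
\end{enumerate}
Then $\Delta[0,t]=0$ for every $t\in(0,1]$.
\end{lemma}

\begin{proof}
By (F) and \eqref{eq:L2}, $\Delta(I)\le C|I|\,\omega(I)^{1/2}$. The function $\omega$ is monotone and subadditive. As $I$ shrinks to $x$, the set $\Xi(I)$ decreases to the null set $\Lambda_x$. By compactness $\omega(I)\to0$ uniformly as $|I|\to0$, so $\omega$ is continuous in the endpoints.

Fix $\eps>0$ and put $t_0=0$. Let $t_j$ be the least $y<t$ with $\omega[t_{j-1},y]=\eps$; if there is none, put $t_j=t$ and stop. This takes finitely many steps, say $m$. By minimality and subadditivity, $\omega[t_j-\delta,t_j]>0$ for $0<j<m$ and all small $\delta>0$. Hence $\Lambda_x$ is not constant on $(t_j-\delta,t_j)$. Apply (G) in these intervals successively, each time with error $\delta$. For small $\delta$, each of the $m$ resulting intervals has $\omega\le2\eps$, and their total length is at most $1+m\delta$. Thus
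\[
\Delta[0,t]\le C(1+m\delta)\sqrt{2\eps}+m\delta .
\]
Let $\delta\to0$, and then $\eps\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:noise}(i)}\label{sec:noise}

Fix a closed interval $I$ and a compact set $K\subset\D\setminus\Xi(I)$. Constants may depend on them, and estimates are uniform in $\lambda\in K$ for large $n$. With $\theta$ from Lemma \ref{lem:cone}, choose $\eps_0>0$ with $\theta<e^{-2\eps_0}$, let $\eta$ correspond to $\eps_0$, and put
\[
L=\bigl\lceil(d+1)\eps_0^{-1}\log(1/\sigma_n)\bigr\rceil .
\]
Then $L\to\infty$ and $L=o(n)$. The matrices $M_i$ are independent for fixed $\lambda$. Call row $i$ \emph{regular} if $\|M_i-M(i/n,\lambda)\|\le\eta$. The logarithmic moment gives $\prob(\sigma_n|\xi|>\delta)=o(1/L)$ for every $\delta>0$. So any prescribed $O(L)$ rows are all regular with probability $1-o(1)$, and this remains true for any smaller fixed $\eta$.

We first show that $L$ rows can return an arbitrary vector to the cone.

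\begin{lemma}\label{lem:kick}
There is $\pi_0>0$ such that, whenever $i/n,(i+L)/n\in I$, the product $Q=M_{i+L}\cdots M_{i+1}$ satisfies, for every $v$,
\[
\prob(Qv\in\cC_{(i+L)/n})\ge\pi_0,\qquad\prob(Q^{\mathsf T}v\in\cC^*_{i/n})\ge\pi_0 .
\]
\end{lemma}

\begin{proof}
Let $S,S'$ be $p$-element subsets of $\{0,\dots,d-1\}$. List the elements of $(\{0,\dots,d-1\}\setminus S)\cup(d+S')$ as $k_1<\dots<k_d$, and put $j_l=k_l-l+1\in\{0,\dots,d\}$. Up to shifts, $M[e_{j_d}]\cdots M[e_{j_1}]$ multiplies by $e_{k_1}\wedge\dots\wedge e_{k_d}$ and removes $e_0\wedge\dots\wedge e_{d-1}$. So it sends the basis vector $e_S$ to $\pm e_{S'}$ and kills the other basis vectors.

Let $Q_0$ be a product of $d$ consecutive matrices $M_j$, and let $v,w$ be unit vectors with largest coordinates $v_S,w_{S'}$. Condition on all the noise except the entry in position $j_l$ of the $l$-th row, $1\le l\le d$. Then $\langle w,Q_0v\rangle$ is affine in each of the $d$ remaining copies of $\xi$, and the coefficient of their product is $\pm\sigma_n^dv_Sw_{S'}$. Since $\xi$ is not constant, there are $\tau,\pi_1>0$ with $\prob(|\xi-\zeta|\ge\tau)\ge\pi_1$ for all $\zeta\in\C$. Exposing the variables one at a time gives
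\begin{equation}\label{eq:kick}
\prob\bigl(|\langle w,Q_0v\rangle|\ge c\sigma_n^d\bigr)\ge\pi_1^d .
\end{equation}

Now write $Q=PQ_0$, where $P$ has $m=L-d$ factors, and let $\|v\|=1$. Conditionally on $P$, choose a unit vector $w$ such that $\|Pu\|\ge\|P\|\,|\langle w,u\rangle|$ for all $u$. With probability at least $\pi_1^d-o(1)$, the event in \eqref{eq:kick} occurs and all $L$ rows are regular. In that case $u=Q_0v$ is non-zero and has bounded norm, and Lemma \ref{lem:cone}(c) gives
\[
\|Pu\|\ge c'\sigma_n^de^{-\eps_0m}W\|u\|\ge c''\sigma_n^{-1}\theta^mW\|u\| .
\]
By Lemma \ref{lem:cone}(b), $Pu$ lies in the cone. For $Q^{\mathsf T}$, write $Q=Q_0P$ and argue in the same way.
\end{proof}

For an integer interval $B=(s,t]$, write $D_B,\Gamma_B,Y_B$ for the quantities attached to $[s/n,t/n]$, and $|B|=t-s$. We cut $B$ into two \emph{overlapping} parts, which avoids any need to invert the $M_i$.

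\begin{lemma}\label{lem:cut}
Let $0\le s\le s'<t'\le t\le n$ be integers, and put $B=(s,t]$, $B'=(s,t']$, $B''=(s',t]$, $H=(s',t']$. Suppose that $i/n\in I$ for all $i\in H$. Then, with probability at least $1-Ce^{-c|H|/L}$,
\begin{equation}\label{eq:cut}
nY_B\le nY_{B'}+nY_{B''}+n|\Gamma_H|+\sum_{i\in H}\log^+\|M_i\|+C .
\end{equation}
\end{lemma}

\begin{proof}
Put $v_i=M_i\cdots M_{s+1}\be$ and $w_i=(M_t\cdots M_{i+1})^{\mathsf T}\be$. Take indices $i_0<\dots<i_k$ in $H$ with spacing $L$, where $k=\lfloor(|H|-1)/L\rfloor$. We may assume $k\ge2$. Let $Z_j$ be the indicator of $v_{i_j}\notin\cC_{i_j/n}$. Conditionally on the rows up to $i_{j-1}$, the probability that $Z_j=1$ is at most $1-\pi_0$ by Lemma \ref{lem:kick}. It is $o(1)$ if $Z_{j-1}=0$, by Lemma \ref{lem:cone}(a). Choose $\tau>0$ with $\pi_0+2e^\tau(1-\pi_0)\le2$. Then
\[
\E\bigl[(2e^\tau)^{Z_j}\mid\text{rows up to }i_{j-1}\bigr]\le(1+o(1))\,2^{Z_{j-1}} .
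\]
Hence $\E\exp(\tau\sum_{j=1}^{k-1}Z_j)\le2(1+o(1))^k$. So, except with probability $Ce^{-ck}$, we have $v_i\in\cC_{i/n}$ for more than half of the indices $i_1,\dots,i_{k-1}$. Running from right to left gives the same for $w_i\in\cC^*_{i/n}$.

At an index $i$ with both properties, \eqref{eq:trans} gives $|D_B|=|\langle w_i,v_i\rangle|\ge c\|w_i\|\|v_i\|$. On the other hand, by \eqref{eq:det},
\[
|D_{B'}|\le\|v_i\|\prod_{i<j\le t'}\|M_j\|,\qquad|D_{B''}|\le\|w_i\|\prod_{s'<j\le i}\|M_j\| .
\]
Since $\Gamma_B=\Gamma_{B'}+\Gamma_{B''}-\Gamma_H$, this proves \eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}\textup{(i)}]
We verify the hypotheses of Lemma \ref{lem:glue}.

\emph{Property} (F). A long block may contain irregular rows, so we use induction on its length. Fix a large integer $R$ and put
\[
\ell_j=(2^jR+j+2)RL,\qquad h_j=2\ell_j-\ell_{j+1}=(j+1)RL .
\]
Let $\phi_j$ be the maximum of $n\bE[1_KY_B]$ over integer intervals $B\subset nI$ with $|B|\le\ell_j$. Lemma \ref{lem:cone}(c), applied with arbitrarily small $\eps$, together with \eqref{eq:L2} shows that $\phi_0=o(L)$ for fixed $R$.

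An interval $B$ with $\ell_j<|B|\le\ell_{j+1}$ is the union of two intervals of length at most $\ell_j$ that overlap in $h_j$ indices. By Lemma \ref{lem:cut} and \eqref{eq:L2}, for large $R$,
\[
\phi_{j+1}\le2\phi_j+Ch_j+C\ell_{j+1}e^{-c(j+1)R}\le2\phi_j+C'(j+1)RL,
\]
with $C'$ independent of $R$ and $j$. Therefore $\phi_j\le2^j(\phi_0+2C'RL)$. Take the least $j$ with $2^jR^2L\ge n$. Since $L=o(n)$, we have $2^jR^2L\le2n$. Hence $\limsup\bE[1_KY_I]\le4C'/R$, and $R$ is arbitrary.

\emph{Property} (G). Take $I=[s',t']\subset J$ of length $\delta$, and a compact set $K\subset\D\setminus\Xi(I)$ with $\bP(\lambda\notin K)\le\omega(I)+\delta$. Apply Lemma \ref{lem:cut} to the indices sampled in $(s,t]$, with $H$ the set of those sampled in $(s',t']$. Since $|H|/L\to\infty$, we obtain
\[
\Delta[s,t]\le\Delta[s,t']+\Delta[s',t]+C\delta+C(\omega(I)+\delta)^{1/2}.
\]
Here $C$ does not depend on $I$ or $K$, because the constant in \eqref{eq:cut} disappears after division by $n$. The error tends to zero with $\delta$.
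\end{proof}

\section{Proof of Theorem \ref{thm:sampling}}\label{sec:sampling}

Random sampling moves the entries only along the curve $x\mapsto a(x,\cdot)$. This curve may be locally constant almost everywhere, and the transfer matrices may have common invariant subspaces, so \eqref{eq:kick} is not available. We replace it by an anti-concentration estimate on the algebraic group that the transfer matrices generate. We work in the Poisson model until the last step.

\subsection{Anti-concentration for products along a curve}\label{ss:anti}
Let $\chi$ be a continuous vector-valued function on a compact interval $J_*$. Call a closed subinterval \emph{active} if $\chi$ is not constant on it. By the intermediate value theorem, an active interval can be divided into any prescribed number of consecutive active intervals.

Let $A:J_*\to GL_D(\C)$ be continuous. Assume that \emph{for every active $J$, the matrices $A(x)$, $x\in J$, generate a Zariski dense subgroup of the same algebraic group $G$.} Write $P_J$ for the product of the $A(x)$ over the Poisson points $x\in J$, with later points on the left.

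Let $F_k$ be the space of functions on $G$ that agree on each component of $G$ with some polynomial of degree at most $k$ in the matrix entries. It is a finite-dimensional space of regular functions, invariant under left and right translations. Fix a Hermitian norm $\|\cdot\|_i$ on the restrictions to the $i$-th component, and put $\|f\|^2=\sum_i\|f\|_i^2$.

\begin{proposition}\label{prop:anti}
For every $k$ and $\eps>0$ there is $C$ such that, for every active $J$,
\[
\limsup_{n\to\infty}\ \sup_{f\in F_k}\prob\Bigl(|f(P_J)|<e^{-C|J|n}\min_i\|f\|_i\Bigr)\le\eps .
\]
\end{proposition}

For related results on products of independent matrices, see \cite{TV,GK,BB}. The difficulty here is that neighbouring factors become equal as $n\to\infty$, at an uncontrolled rate. We begin with a weaker bound. Its proof uses a dimension-increment argument for invertible factors, in the spirit of the rank concentration method of \cite{AGKS}.

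\begin{lemma}\label{lem:spread}
For every $k$ there is $C_k$ such that, for every active $J$,
\[
\liminf_{n\to\infty}\ \inf_{f\in F_k}\prob\bigl(|f(P_J)|\ge e^{-C_k|J|n}\|f\|\bigr)\ge2^{-\dim F_k}.
\]
\end{lemma}

\begin{proof}
Put $r=\dim F_k$. The dual space $F_k^*$ is spanned by the evaluations $\mathrm{ev}_h$, and $G$ acts on it algebraically by $h\cdot\mathrm{ev}_{h'}=\mathrm{ev}_{hh'}$. Let $o$ be evaluation at the identity. We measure the distance between subspaces by the norm of the difference of their orthogonal projections.

Divide $J$ into active intervals $J_1,\dots,J_r$. A subspace that contains $o$ and is invariant under $A(J_l)$ is $G$-invariant, so it equals $F_k^*$. By compactness there is $\eta>0$ such that, for each $l$ and each subspace $V$,
\begin{equation}\label{eq:rigid}
\dist(o,V)\le\eta\ \text{ and }\ \sup_{x\in J_l}\dist(A(x)V,V)\le\eta\quad\Longrightarrow\quad V=F_k^* .
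\end{equation}

Generate the Poisson points in $J$ from a process $y_1<\dots<y_N$ of intensity $2n$, keeping $y_i$ when an independent fair bit $\epsilon_i$ equals $1$. With probability $1-o(1)$, we have $N\le3|J|n$ and every subinterval of $J$ of length $n^{-1/2}$ contains some $y_i$. Fix such points, and put $A_i=A(y_i)$.

For $\epsilon\in\{0,1\}^N$ define subspaces recursively, starting from $V_0=\C o$. If $\dist(A_iV_{i-1},V_{i-1})\le n^{-2}$, put $V_i=A_i^{\epsilon_i}V_{i-1}$. Otherwise call $i$ a \emph{branching time}. In that case choose, by a fixed rule, a unit vector $u\in A_iV_{i-1}$ with $\dist(u,V_{i-1})>n^{-2}$, and put $V_i=V_{i-1}\oplus\C u$.

There are at most $r-1$ branching times, so some $J_l$ contains none. Along this interval the subspace moves by at most $Nn^{-2}=O(1/n)$. Likewise $\dist(o,V_i)=O(1/n)$ for all $i$. By uniform continuity of $A$, the subspace with which we enter $J_l$ satisfies the hypotheses of \eqref{eq:rigid} for large $n$. Hence $V_N=F_k^*$ for every $\epsilon$.

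For $s\in\{0,1\}^r$ obtain $\epsilon^s$ from $\epsilon$ by adding $s_j$, modulo $2$, to the bit at the $j$-th branching time of $\epsilon$. Whether $i$ is the $j$-th branching time depends only on $\epsilon_1,\dots,\epsilon_{i-1}$. So $\epsilon\mapsto\epsilon^s$ is a bijection, and $\epsilon^s$ is uniformly distributed. Put $o_i^s=A_i^{\epsilon_i^s}\cdots A_1^{\epsilon_1^s}o$.

We claim that every unit vector of $V_i$ is a linear combination of the $o_i^s$ with coefficients of $\ell^1$-norm at most $C^{i+1}n^{2j}$, where $j$ counts the branching times up to $i$. Here $C$ depends only on $k$ and on $A(J_*)$. This is clear for $i=0$. At a non-branching time, the subspace and all the $o^s_{i-1}$ are multiplied by the same operator, whose inverse is bounded. At a branching time, the family $\{o_i^s\}_s$ contains all the vectors $o_{i-1}^s$ and $A_io_{i-1}^s$. Moreover, a unit vector of $V_i$ has the form $v+tu$, with $v\in V_{i-1}$, $|t|\le n^2$ and $\|v\|\le1+n^2$. The claim follows by induction.

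Taking $i=N$ gives $\|f\|\le C^{N+1}n^{2r}\max_s|o_N^s(f)|$ for every $\epsilon$. Each of the $2^r$ variables $o_N^s(f)$ has the conditional law of $f(P_J)$. A union bound finishes the proof.
\end{proof}

To raise the probability we use the $\eps$-net theorem \cite{VC,HW} in the following form. Given a dimension $r$ and $\eps>0$, there is $m$ such that, for any Borel probability measure on $\C^r$, with positive probability $m$ independent samples meet every set $\{\phi:|\ell(\phi)|<\tau\}$ of measure at least $\eps$. Here $\ell$ ranges over linear forms and $\tau>0$. The theorem applies because sets defined by one real quadratic inequality have bounded Vapnik--Chervonenkis dimension.

\begin{proof}[Proof of Proposition \ref{prop:anti}]
Let $m$ correspond to $\dim F_k$ and $\eps/4$. Choose an integer $R$ with $32/(R\eps^3)<2^{-\dim F_{km}}$. Divide $J$ into $R$ active intervals $J_j$, so that $P_J=P_R\cdots P_1$ with independent $P_j=P_{J_j}$. Condition each $J_j$ to contain at most $2|J_j|n$ points. This preserves independence and changes probabilities by $o(1)$.

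Rescaling $f$ on each component, we may assume that $\|f\|_i=1$ for all $i$. Translation by $A(x)^{\pm1}$ permutes the components and changes their norms by bounded factors. Thus there is $C_0$, independent of $J$, such that for large $n$ all translates of $f$ used below have component norms between $e^{-C_0|J|n}$ and $e^{C_0|J|n}$, and all their values used below have modulus at most $e^{C_0|J|n}$. Fix $C>2mC_0+C_{km}$ and put $\tau=e^{-C|J|n}$.

Suppose that $\prob(|f(P_J)|<\tau)>\eps$ for some large $n$. The martingale
\[
Z_j=\prob\bigl(|f(P_J)|<\tau\mid P_1,\dots,P_j\bigr)
\]
takes values in $[0,1]$, so $\E(Z_j-Z_{j-1})^2\le1/R$ for some $j$. Also $\prob(Z_{j-1}\ge\eps/2)\ge\eps/2$. We can therefore fix values of $P_1,\dots,P_{j-1}$ for which $Z_{j-1}\ge\eps/2$ and the conditional variance of $Z_j$ is at most $2/(R\eps)$. By Chebyshev's inequality, $Z_j\ge\eps/4$ with probability at least $1-32/(R\eps^3)$ over $P_j$.

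Consider the random element $\phi(h)=f(P_R\cdots P_{j+1}\,h\,P_{j-1}\cdots P_1)$ of $F_k$. When $P_j=h$, we have $Z_j=\prob(|\phi(h)|<\tau)$. The $\eps$-net theorem gives realizations $\phi_1,\dots,\phi_m$ of $\phi$ such that $Z_j\ge\eps/4$ implies $\min_l|\phi_l(P_j)|<\tau$. So $\Phi=\phi_1\cdots\phi_m\in F_{km}$ satisfies
\[
\prob\bigl(|\Phi(P_j)|\le\tau e^{mC_0|J|n}\bigr)\ge1-32/(R\eps^3).
\]
The components of $G$ are irreducible, so on each of them a product of non-zero regular functions is non-zero. Compactness of unit spheres then gives $\|\Phi\|\ge ce^{-mC_0|J|n}$. By the choice of $R$ and $C$, this contradicts Lemma \ref{lem:spread} for $J_j$ when $n$ is large.
\end{proof}

\subsection{One transfer matrix per sampling point}\label{ss:hook}
The matrices $M_i$ depend on several sampling points, so we need a second kind of transfer matrix. Say that a Laurent polynomial $b=\sum_{k=-q}^pb_kz^k$ has \emph{type} $(p,q)$ if $p,q\ge1$ and $b_pb_{-q}\ne0$. In this subsection only, $(p,q)$ denotes the type of $b$. Let $c_k$ be the coefficients of $b-\lambda$. Define an invertible map $A[b]:(u,y)\mapsto(u',y')$ of $\C^q\oplus\C^p$ by
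\begin{equation}\label{eq:hook}
u'_j=u_{j+1}\quad(0\le j<q),\qquad y'_j=y_{j+1}+c_{j+1}u_0\quad(0\le j<p),
\end{equation}
where $y_p=0$ and $u_q$ is determined by $\sum_{j=0}^qc_{-j}u_j+y_0=0$.

This map encodes one step of Gaussian elimination. Take a matrix with first row $(c_0,c_{-1},\dots,c_{-q},0,\dots)$ and first column $(c_0,c_1,\dots,c_p,0,\dots)^{\mathsf T}$. Add to its upper left corner a $p\times q$ matrix $S$, indexed from $0$ and extended by zeros. Eliminating the pivot $\varpi=c_0+S_{00}\ne0$ adds to the corner of the remaining block the $p\times q$ matrix
\[
\tilde S_{ij}=S_{i+1,j+1}-(c_{i+1}+S_{i+1,0})(c_{-j-1}+S_{0,j+1})/\varpi .
\]
If $y=Su$, then $\varpi u_0=-\sum_{j=1}^q(c_{-j}+S_{0j})u_j$, and substitution in \eqref{eq:hook} gives $y'=\tilde Su'$. Thus
\begin{equation}\label{eq:schur}
A[b]\binom{1}{S}=\binom{1}{\tilde S}U,\qquad\det U=\pm\varpi/b_{-q},
\end{equation}
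where $1$ is the $q\times q$ identity and $U$ is the companion matrix sending $u$ to $u'$.

Put $\chi(b)=b$ if $p+q\ge3$, and $\chi(b)=(b_0,b_1b_{-1})$ if $p=q=1$.

\begin{lemma}\label{lem:group}
Let $b^x$, for $x$ in a compact interval, be a continuous family of type $(p,q)$ with $\gcd\{k:b^x_k\ne0\}=1$ for all $x$. Suppose that $\chi(b^x)$ is not constant. Then there is $x_0$ such that the following holds for almost every $\lambda$.

The eigenvalues of $A_0=A[b^{x_0}]$ have distinct moduli. Let $E^+$ be the span of the eigenvectors for the $q$ largest, and $E^-$ the span of the others. Let $\mathcal N$ be the group generated by all $A_0^{j-1}A[b^x]A_0^{-j}$, $j\in\mathbb Z$. Then every $q$-dimensional subspace can be made transversal to $E^-$ by an element of $\mathcal N$, and every $p$-dimensional subspace can be made transversal to $E^+$ by an element of $\mathcal N$.
\end{lemma}

\begin{proof}
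If $p=q=1$, replacing $b$ by $z^{-1}+b_0+b_1b_{-1}z$ multiplies $A[b]$ by a scalar. So in that case we may assume $b^x_{-1}\equiv1$.

Choose $x_m\to x_0$ with $b^{x_m}\ne b:=b^{x_0}$, such that $(b^{x_m}-b)/\|b^{x_m}-b\|$ converges. Call the limit $\dot b$, and split it as $\dot b_-+\dot b_0+\dot b_+$ into negative, zero and positive powers. Let $\dot A$ be the derivative of $A[\cdot]$ at $b$ in the direction $\dot b$. The Zariski closure $\overline{\mathcal N}$ is a closed complex Lie group, normalized by $A_0$, which contains $A_0^{-1}A[b^{x_m}]$. So its Lie algebra $\mathfrak n$ contains $B=A_0^{-1}\dot A$ and is invariant under conjugation by $A_0$.

\emph{Step 1: the entries of $B$.} For a root $z$ of $b-\lambda$ define a vector $\psi_z=(u,y)$ by $u_j=z^{-j}$ and $y_j=\sum_{k>j}b_kz^{k-j}$, and a linear form by
\[
\ell_z(u,y)=\sum_{j=0}^{p-1}z^jy_j-\sum_{j=0}^{q-1}\sum_{k>j}b_{-k}z^{j-k}u_j .
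\]
From \eqref{eq:hook} we get $A_0\psi_z=z^{-1}\psi_z$, $\ell_zA_0=z^{-1}\ell_z$ and $\ell_z(\psi_z)=zb'(z)$. The $y$-coordinates of $\dot A\psi_z$ are $\dot b_{j+1}$. Its last $u$-coordinate is $-(\dot b_0+\dot b_-(z))/b_{-q}$, and the others vanish. Hence, for roots $w,z$,
\[
\ell_w(B\psi_z)=\beta(w,z):=\dot b_+(w)+\dot b_0+\dot b_-(z).
\]
Exclude the finitely many $\lambda$ for which the roots $z_1,\dots,z_{p+q}$ are not simple. In the basis $(\psi_{z_i})$ we then have $B_{ji}=\beta(z_j,z_i)/\kappa_j$, where $\kappa_j=z_jb'(z_j)$.

\emph{Step 2: which entries can vanish.} Take an irreducible component, other than the diagonal, of the curve $b(w)=b(z)$ in $(\C^*)^2$. On its smooth compact model, $w$ and $z$ are non-constant meromorphic functions. So is $w/z$, because $b(\zeta z)\equiv b(z)$ forces $\zeta=1$ by the gcd condition. Thus $\{|w|=|z|\}$ is a null set on each such component, and the $|z_i|$ are distinct for almost every $\lambda$.

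Suppose that $\beta$ vanishes identically on the component. Since $\dot b\ne0$, both $\dot b_+$ and $\dot b_-$ are non-zero. Hence the poles of $w$ are exactly the zeros of $z$. Since $b(w)=b(z)$, the zeros of $w$ are then exactly the poles of $z$. At a pole of $w$, the identity $b(w)=b(z)$ shows that $p$ times its order is $q$ times the order of the zero of $z$, and symmetrically at a pole of $z$. Summing gives $p\deg w=q\deg z$ and $p\deg z=q\deg w$. So $p=q$, and $wz$ has no zeros or poles and is a constant $\zeta$. It follows that
\begin{equation}\label{eq:sym}
b(\zeta/z)\equiv b(z),\qquad\beta(w,z)=\dot b_+(w)-\dot b_+(\zeta/z)\quad\text{for all }w,z .
\end{equation}
The gcd condition makes $\zeta$ unique. Also $p=q\ge2$, since $\dot b_-=0$ when $p=q=1$.

On every other non-diagonal component, $\beta$ has finitely many zeros. So for almost every $\lambda$ we have $B_{ji}\ne0$ for all $i\ne j$, except possibly when \eqref{eq:sym} holds and $z_iz_j=\zeta$.

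\emph{Step 3: for all $i\ne j$, some $X\in\mathfrak n$ has $X_{ji}\ne0$.} Only the exceptional case needs proof. Choose $k\notin\{i,j\}$ and let $z_l=\zeta/z_k$. By \eqref{eq:sym}, $\kappa_l=-\kappa_k$. Obtain $B'$ from $B$ by keeping only the entries $B_{rs}$ with $z_r/z_s=z_j/z_k$, and $B''$ by keeping those with $z_r/z_s=z_k/z_i$. These are eigencomponents of $B$ for conjugation by $A_0$, so they lie in $\mathfrak n$. We have
\[
[B',B'']_{ji}=B_{jk}B_{ki}-B_{jl}B_{li}.
\]
Writing $f_r=\dot b_+(z_r)$ and using \eqref{eq:sym},
\[
B_{jk}B_{ki}=\frac{(f_j-f_l)(f_k-f_j)}{\kappa_j\kappa_k},\qquad B_{jl}B_{li}=\frac{(f_j-f_k)(f_l-f_j)}{\kappa_j\kappa_l}.
\]
Therefore $[B',B'']_{ji}=2B_{jk}B_{ki}$, which is non-zero by Step 2.

\emph{Step 4: transversality.} Order the roots by increasing modulus, and let $E_S$ be the span of the $\psi_{z_i}$, $i\in S$. For any $q$-dimensional subspace $V$, an echelon basis shows that $A_0^mV\to E_S$ as $m\to\infty$. Here $S$ has the least sum among the index sets of non-zero Pl\"ucker coordinates of $V$.

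Consider the closure of the orbit of $V$ under the group generated by $A_0$ and $\overline{\mathcal N}$. Among the subspaces $E_S$ in it, take one for which $S$ has the least sum. Suppose that there are $j<i$ with $i\in S$ and $j\notin S$. With $X$ from Step 3 and small $t\ne0$, the subspace $e^{tX}E_S$ has a non-zero Pl\"ucker coordinate at $(S\setminus\{i\})\cup\{j\}$. Applying powers of $A_0$ contradicts minimality. Thus $E_S=E^+$.

It follows that $A_0^mhV$ is transversal to $E^-$ for some $m\in\mathbb Z$ and $h\in\overline{\mathcal N}$. Since $E^-$ is $A_0$-invariant, so is $hV$. This is a Zariski open condition on $h$, so we may take $h\in\mathcal N$. For $p$-dimensional subspaces use $A_0^{-1}$ and the reverse order.
\end{proof}

\subsection{End of the proof}
In the Poisson model, with probability $1-o(1)$, all gaps between sampling points are $o(1)$, and hence $\max_i\|M_i-M(x_i,\lambda)\|=o(1)$. So (F) follows from Lemma \ref{lem:cone}(c), the law of large numbers for $n^{-1}\sum_{x_i\in I}\gamma(x_i,\lambda)$, and \eqref{eq:L2}. We prove (G) in Steps 1--3, and return to exactly $n$ points in Step 4. Let $J_0\subset(s,t)$ be an open interval on which $\Lambda_x$ is not constant.

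\emph{Step 1: where to cut.} Among the sets $\{k\ne0:a_k(x)\ne0\}$, $x\in J_0$, choose one, $\mathcal S$, that is maximal under inclusion. The points of $J_0$ where it is attained form an open set. Let $J_1$ be a component of this set.

Suppose that $\mathcal S$ does not contain integers of both signs, and take $t'\in J_1$. With probability $1-o(1)$ the matrix is block triangular at $t'$. Then $D_{[s,t]}=D_{[s,t']}D_{[t',t]}$, and (G) follows.

Otherwise let $g=\gcd\mathcal S$. On $J_1$ write $a(x,z)=b^x(z^g)$, where $b^x$ has a constant type $(p',q')$. We claim that $\chi(b^x)$ is not constant on $J_1$. If $J_1=J_0$, this holds because $\chi(b^x)$ determines $\Lambda_x$. If $J_1\ne J_0$, it holds because $\prod_{k\in\mathcal S}a_k$ is non-zero on $J_1$ and vanishes at an endpoint.

Define active compact subintervals of $J_1$ by means of $\chi(b^x)$. Put $A(x)=A[a(x,\cdot)]$, using the type $(gp',gq')$. Let $G_J(\lambda)$ be the Zariski closure of the group generated by $A(J)$; by continuity, rational $x\in J$ suffice. The values of the $a_k$ at rational points generate a countable field. If $\lambda,\lambda'$ are transcendental over it, some automorphism of $\C$ fixes this field and sends $\lambda$ to $\lambda'$. Applied entrywise, it sends $G_J(\lambda)$ to $G_J(\lambda')$ for every active $J$. The Zariski topology is Noetherian, so for one such $\lambda$ we can choose an active $J_*$ with $G=G_{J_*}(\lambda)$ minimal. The assumption of \S\ref{ss:anti} then holds on this same $J_*$ for all but countably many $\lambda$.

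\emph{Step 2: a bound uniform in the boundary conditions.} For matrices $S$ and $S'$ of sizes $gp'\times gq'$ and $gq'\times gp'$, define $f_{S,S'}\in F_{gq'}$ by
\[
f_{S,S'}(h)=\det\Bigl(\begin{pmatrix}1&S'\end{pmatrix}h\binom1S\Bigr).
\]
We claim that for almost every $\lambda$,
\begin{equation}\label{eq:unif}
\inf_{S,S'}\ \min_i\|f_{S,S'}\|_i>0 .
\end{equation}

Apply Lemma \ref{lem:group} to $b^x$, $x\in J_*$, and use its notation. Group the coordinates $u_j,y_j$ into $g$ blocks $\psi_0,\dots,\psi_{g-1}$ according to $j$ modulo $g$. By \eqref{eq:hook},
\[
A(x)(\psi_0,\dots,\psi_{g-1})=(\psi_1,\dots,\psi_{g-1},A[b^x]\psi_0).
\]
Hence $A(x_0)^g=\diag(A_0,\dots,A_0)$ and $A(x_0)^{-1}A(x)=\diag(A_0^{-1}A[b^x],1,\dots,1)$. All the $A(x)$ lie in one component of $G$, since $J_*$ is connected. This has two consequences. First, every component contains arbitrarily high powers of $A(x_0)$. Second, conjugating $A(x_0)^{-1}A(x)$ by powers of $A(x_0)$ shows that the identity component contains the block diagonal group $\mathcal N^g$.

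Let $G$ act on the exterior power of degree $gq'$. Then $f_{S,S'}(h)=\langle w,hv\rangle$, where $v$ is the exterior product of the columns of $\binom1S$, and $w$ that of the rows of $(1\ \ S')$. On this space $A(x_0)^g$, and hence $A(x_0)$, has a simple eigenvalue of strictly largest modulus. Its projection is a multiple of $v^*\otimes w^*$. Here $v^*$ represents the direct sum of the $g$ copies of $E^+$, and $w^*$ is the exterior product, over the blocks, of a decomposable $q'$-form $\phi^+$ with kernel $E^-$. Taking limits of normalized powers, we see that for $h,h'\in\mathcal N^g$ the operator $h'(v^*\otimes w^*)h$ lies in the linear span of each component of $G$. So, for every $i$,
\begin{equation}\label{eq:span}
|\langle w,h'v^*\rangle|\,|\langle w^*,hv\rangle|\le C(h,h')\,\|f_{S,S'}\|_i .
\end{equation}

By Lemma \ref{lem:group} and compactness of the Grassmannian, there are a finite set $Z\subset\mathcal N$ and $c>0$ such that $\max_{h\in Z}|\phi^+(hu)|\ge c\|u\|$ for all decomposable $q'$-vectors $u$. Let $\phi_r$ be the exterior product of the $u$-coordinates of block $r$. Then $\|\phi_r\|=1$ and $|(\phi_0\wedge\dots\wedge\phi_{g-1})(v)|=1$.

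If all the forms except $\phi_r$ are fixed and decomposable, this pairing equals $\phi_r(u)$ for a decomposable $u$, because contractions and linear images of decomposable vectors are decomposable. We can therefore replace $\phi_r$ by $\phi^+\circ h_r$, for some $h_r\in Z$, while keeping at least $c$ times the modulus of the pairing. Doing this in each block gives $h\in Z^g$ with $|\langle w^*,hv\rangle|\ge c^g$. The dual argument uses the second transversality statement of Lemma \ref{lem:group}. It bounds $|\langle w,h'v^*\rangle|$ below in the same way, with $h'$ in a fixed finite subset of $\mathcal N^g$. Now \eqref{eq:span} proves \eqref{eq:unif}.

\emph{Step 3: the cut.} Let $J=[t',s']\subset J_*$ be active. With probability $1-o(1)$, there are at least $d$ sampling points in $J_1$ on each side of $J$. For almost every $\lambda$, all principal minors are almost surely non-zero, by Fubini's theorem. In the block belonging to $[s,t]$, eliminate the indices sampled in $(s,t']$. This adds a corner matrix $S$ to the rest. Let $S'$ be the upper left $gq'\times gp'$ corner of the inverse of the block with determinant $D_{[s',t]}$. By \eqref{eq:matrix}, $S$ and $S'$ depend only on sampling points outside $J$.

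Now eliminate the indices sampled in $J$ one at a time. If $\tilde S$ is the final corner matrix, the remaining determinant is $D_{[s',t]}\det(1+S'\tilde S)$. So \eqref{eq:schur} gives
\[
D_{[s,t]}=\pm D_{[s,t']}\,D_{[s',t]}\,f_{S,S'}(P_J)\prod_{x_i\in J}a_{-gq'}(x_i).
\]
The coefficient $a_{-gq'}$ is bounded away from zero on $J_*$, and $P_J$ is independent of $(S,S')$. Fix $\eps>0$. By Proposition \ref{prop:anti} and \eqref{eq:unif}, for almost every $\lambda$,
\[
\limsup_{n\to\infty}\prob\bigl(|D_{[s,t]}|<e^{-\eps n}|D_{[s,t']}D_{[s',t]}|\bigr)\le\eps
\]
once $|J|$ is small enough in terms of $\lambda$ and $\eps$. Apply Fatou's lemma along a fixed sequence of active intervals whose lengths tend to zero. We find one with $|J|\le\eps$ for which the same upper limit, with $\bP$ in place of $\prob$, is at most $2\eps$. By \eqref{eq:L2},
\[
\Delta[s,t]\le\Delta[s,t']+\Delta[s',t]+C(\eps+\sqrt\eps).
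\]
This proves (G). By Lemma \ref{lem:glue}, $\Delta[0,t]=0$ for all $t$ in the Poisson model.

\emph{Step 4: exactly $n$ points.} Let $t<1$. The law of the sampling points of $\mathcal T_n(a)$ lying in $[0,t]$ has a density with respect to the Poisson law. On configurations with $k$ points it equals
\[
\frac{\prob(\mathrm{Poisson}(n(1-t))=n-k)}{\prob(\mathrm{Poisson}(n)=n)}\le\frac{C}{\sqrt{1-t}} .
\]
Hence $\Delta[0,t]=0$ for $\mathcal T_n(a)$ whenever $t<1$.

Finally, fix $0<s<t<1$ and a compact set $K\subset\D\setminus\Xi([s,1])$. Put $v_i=M_i\cdots M_1\be$ and $m=N_{[0,t]}=nt+o(n)$; all errors here are in probability. Lemma \ref{lem:upper} and the equality $\Delta[0,t]=0$ give
\[
\log\|v_{\lfloor ns\rfloor}\|\le n\Gamma_{[0,s]}+o(n),\qquad\log\|v_m\|\ge\log|D_{[0,t]}|\ge n\Gamma_{[0,t]}-o(n).
\]
Since $\max_i|x_i-i/n|\to0$, Lemma \ref{lem:cone} applies on $[s,1]\times K$ with the points $i/n$. For $\lambda\in K$, outside an event of $\bP$-probability $o(1)$, part (b) forces $v_m\in\cC_{m/n}$. Part (a) and \eqref{eq:trans} then give $\log|D_{[0,1]}|\ge n\Gamma_{[0,1]}-o(n)$. As $K$ is arbitrary, \eqref{eq:L2} yields $\Delta[0,1]\le C\omega([s,1])^{1/2}$. Letting $s\to1$ proves Theorem \ref{thm:sampling}.\qed

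\section{Exponentially small noise}\label{sec:sharp}

Up to multiplication by $\mathrm i$, the symbol \eqref{eq:spin} is one of the numerical examples in \cite[\S1.3]{Sh}, where it is sampled slightly differently. With our sampling it gives a matrix of Sylvester--Kac type. A related nilpotent block is used in \cite[\S2.6]{Sh}.

\begin{proof}[Proof of Theorem \ref{thm:noise}\textup{(ii)}]
The frozen segments of \eqref{eq:spin} are the horizontal chords of the unit disc. So the support of $\mu$ is the whole closed unit disc.

Let $E$ be the $n\times n$ matrix whose only non-zero entries are $E_{k+1,k}=\sqrt{k(n-k)}$. The matrices
\[
S_1=E+E^*,\qquad S_2=-\mathrm i(E-E^*),\qquad S_3=\diag(2k-n-1)_{k=1}^n
\]
are the images of the Pauli matrices in the $n$-dimensional irreducible representation of $SU(2)$. We have $N:=T_n(a)-\mathrm i/n=(S_1+\mathrm iS_3)/n$. A rotation about the first axis gives a unitary conjugation that fixes $S_1$ and sends $S_3$ to $S_2$. So $N$ is unitarily equivalent to $2E/n$, and therefore $N^n=0$ and $\|N\|\le1$. Consequently, for $c>0$ and $|\zeta|\ge e^{-c}$,
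\[
\|(N-\zeta)^{-1}\|\le\sum_{k=0}^{n-1}|\zeta|^{-k-1}\le ne^{cn}.
\]

If $\log(1/\sigma_n)$ is not $o(n)$, then $\sigma_n\le e^{-3cn}$ along a subsequence, for some $c>0$. The logarithmic moment and a union bound give $\|X_n\|\le e^{cn}$ with probability $1-o(1)$. On this event, for large $n$ in the subsequence, $N+\sigma_nX_n-\zeta$ is invertible whenever $|\zeta|\ge e^{-c}$. All eigenvalues of $R_n(a)$ then have modulus at most $e^{-c}+1/n$. Hence $\mu_n$ does not converge to $\mu$ in probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGKS} M.~Agrawal, R.~Gurjar, A.~Korwar and N.~Saxena, \emph{Hitting-sets for ROABP and sum of set-multilinear circuits}, arXiv:1406.7535.

\bibitem{BPZ1} A.~Basak, E.~Paquette and O.~Zeitouni, \emph{Regularization of non-normal matrices by Gaussian noise---the banded Toeplitz and twisted Toeplitz cases}, Forum Math. Sigma \textbf{7} (2019), e3.

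\bibitem{BPZ2} A.~Basak, E.~Paquette and O.~Zeitouni, \emph{Spectrum of random perturbations of Toeplitz matrices with finite symbols}, Trans. Amer. Math. Soc. \textbf{373} (2020), 4999--5023.

\bibitem{BB} O.~Becker and E.~Breuillard, \emph{Uniform spectral gaps, non-abelian Littlewood--Offord and anti-concentration for random walks}, arXiv:2512.15364.

\bibitem{BS1} P.~Blaschke and F.~\v{S}tampach, \emph{The asymptotic zero distribution of Lommel polynomials as polynomials of the order with a variable complex argument}, arXiv:1910.02271.

\bibitem{BS2} P.~Blaschke and F.~\v{S}tampach, \emph{Asymptotic root distribution of Charlier polynomials with large negative parameter}, arXiv:2210.16922.

\bibitem{BG} A.~B\"ottcher and S.~M.~Grudsky, \emph{Spectral Properties of Banded Toeplitz Matrices}, SIAM, Philadelphia, 2005.

\bibitem{BLM} A.~Bourget, A.~Alvarez Loya and T.~McMillen, \emph{Spectral asymptotics for Kac--Murdock--Szeg\H{o} matrices}, arXiv:1610.00084.

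\bibitem{GS} D.~Giandinoto and B.~Shapiro, \emph{Structured random perturbations of tridiagonal twisted Toeplitz matrices}, arXiv:2604.20617, version of April 2026.

\bibitem{GK} A.~Gorodetski and V.~Kleptsyn, \emph{Non-stationary version of Furstenberg Theorem on random matrix products}, arXiv:2210.03805.

\bibitem{HW} D.~Haussler and E.~Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom. \textbf{2} (1987), 127--151.

\bibitem{Hir} I.~I.~Hirschman, Jr., \emph{The spectra of certain Toeplitz matrices}, Illinois J. Math. \textbf{11} (1967), 145--159.

\bibitem{KMS} M.~Kac, W.~L.~Murdock and G.~Szeg\H{o}, \emph{On the eigen-values of certain Hermitian forms}, J. Rational Mech. Anal. \textbf{2} (1953), 767--800.

\bibitem{Noel} L.~No\"el, \emph{Probabilistic Weyl law for twisted Toeplitz matrices with rough symbols}, arXiv:2604.07370.

\bibitem{SS} P.~Schmidt and F.~Spitzer, \emph{The Toeplitz matrices of an arbitrary Laurent polynomial}, Math. Scand. \textbf{8} (1960), 15--38.

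\bibitem{Sh} B.~Shapiro, \emph{The enigma of locally Toeplitz matrices. I. Discrete Schr\"odinger operators with complex potential}, arXiv:2611.09301.

\bibitem{SV} J.~Sj\"ostrand and M.~Vogel, \emph{Toeplitz band matrices with small random perturbations}, Indag. Math. \textbf{32} (2021), 275--322.

\bibitem{TV} P.~H.~Tiep and V.~H.~Vu, \emph{Non-abelian Littlewood--Offord inequalities}, arXiv:1506.01958.

\bibitem{VC} V.~N.~Vapnik and A.~Ya.~Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. \textbf{16} (1971), 264--280.

\end{thebibliography}

\end{document}
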